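# An exponential lower bound on the halting time of the merged genetic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park's merged genetic algorithm has no mutation, and it stops when its probabilities stop moving. We ask whether it always stops in polynomial time. It does when the sample is infinite, and it does with a finite sample when the fitness function is monotonic. We prove that in general it does not. There is a fixed function of $n$ bits on which, for every sample size between $n^6$ and $2^{c\sqrt n}$, the algorithm runs for $2^{c\sqrt n}$ generations with high probability, and all $n$ probabilities stay in $[0.3,0.95]$ throughout. Constant selection can therefore hold off genetic drift at every variable for a time exponential in a power of the sample size. The proof shows that climbing a rippled slope removes accumulated sampling error. As a consequence, the algorithm can carry out exponentially long computations with a polynomial sample.

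## 1 Introduction

The merged genetic algorithm (m-GA) of Park [13] maintains a product distribution $p$. In each generation it draws $N$ samples and replaces every marginal by its fitness-weighted sample frequency. It halts when no probability changes by as much as $\epsilon$. The same procedure is now known as the univariate marginal distribution algorithm with proportional selection [11]. Park proved that its ideal version, $N=\infty$, converges exponentially on monotonic functions, and he called for a sampling theory.

We study a question that comes before the quality of the output: *does the sample-bounded m-GA halt in polynomial time on every function?* There are good reasons to expect that it does.

1. *Selection alone.* Mean fitness increases in the ideal algorithm [1], and this forces a halt within $O(n/\epsilon^2)$ generations on every function of $n$ bits. In deterministic models with product distributions, constant selection generically eliminates all variation [10, 12].

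2. *Sampling alone.* A symbol missed by one sample is lost for good. On a variable that does not affect fitness, this takes $\Theta(N)$ generations in expectation. Doerr and Zheng [3] give sharp bounds of this kind for several related algorithms.

3. *Selection + sampling, monotonic fitness.* A short argument, given below, shows that the algorithm halts in time nearly linear in $N$.

4. *Selection + sampling, two-valued fitness.* For a closely related process under weak selection, Livnat et al. [9] prove absorption within polynomially many generations.

5. *Long paths.* Hill climbers can be led along exponentially long paths [6]. This alone does not delay the m-GA, because the probabilities that record its position on the path are themselves subject to drift.

Nevertheless, the answer is no. We construct a function on which the m-GA follows an exponentially long path and repairs its own sampling errors on the way. We know of no earlier superpolynomial lower bound on the absorption time of such an algorithm on a fixed function. Exponential bounds such as that of [8] concern the time to hit the optimum, and there the algorithm is kept from absorption by artificial margins.

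The closest idea we know is due to Novak and Barton [12]. They show that selection which fluctuates in time can protect variation in a deterministic two-locus model with linkage disequilibrium. In our setting the function never changes, the distribution is always a product, and the sample is finite. Embedding a long discrete path in a continuous field is an idea from Hirsch, Papadimitriou and Vavasis [5].

Section 2 describes the algorithm and the cases in which it halts quickly. Section 3 defines the fitness function. Section 4 analyzes the run and ends with the main theorem.

## 2 Background

Let $|X|=m\ge2$, let $f:X^n\to(0,\infty)$, and let $p=(p_{ia})$ be a product measure on $X^n$. One generation draws $x^1,\dots,x^N$ independently from $p$ and sets

$$p'_{ia}=\frac{\sum_{l:\,x^l_i=a}f(x^l)}{\sum_l f(x^l)}. \tag{1}$$

The algorithm starts from the uniform measure and halts when $\|p'-p\|<\epsilon$. Here $\|\cdot\|$ is the sup-norm and $0<\epsilon\le1$. The ideal map $h$ replaces both sums in (1) by their expectations. Write $F(p)=E_pf$. Logarithms are natural.

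The first proposition follows from a standard quantitative form of the Baum–Eagon inequality [1].

**Proposition 1** *(a) The ideal m-GA halts within $1+n\log m/(2\epsilon^2)$ generations.*

*(b) Let $m=2$, $1\le f\le R$ and $T=\lfloor4\epsilon^{-2}\log R\rfloor+1$. The sample-bounded m-GA halts within $T$ generations, except with probability at most $2(n+1)T\exp(-N\epsilon^4/(128n^2R^4))$.*

**Proof** The measure $\mu=fp/F(p)$ has marginals $\tilde p=h(p)$. By the inequalities of Jensen and Pinsker,

$$\log\frac{F(\tilde p)}{F(p)}=\log E_\mu\frac{\tilde p(x)}{p(x)}\ge\sum_{i,a}\tilde p_{ia}\log\frac{\tilde p_{ia}}{p_{ia}}\ge2\|\tilde p-p\|^2 .$$

Since $F(p(0))\ge m^{-n}\max f$, part (a) follows.

For (b), put $\eta=\epsilon^2/(8nR)$. By Hoeffding's inequality, outside the stated probability the sample averages of $f$ and of each $fx_i$ are within $\eta/2$ of their means in all $T$ generations. Then $\|p'-h(p)\|\le\eta$. As $\log F$ is $nR$-Lipschitz, each generation that does not halt raises $\log F$ by at least $2(\epsilon/2)^2-nR\eta\ge\epsilon^2/4$. This cannot happen $T$ times. □

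Following [13], $f$ is *monotonic* if each variable has a total order on $X$ along which $f$ increases, whatever the other variables are. We allow ties, so constant functions are included.

**Proposition 2** *If $f$ is monotonic and $N\ge2$, the m-GA halts after $O(N\log N\log(nm))$ generations in expectation, for every $\epsilon>0$.*

**Proof** Fix a variable $i$ and an initial segment $I$ of its order. Let $q=\sum_{a\in I}p_{ia}$, and let $\hat q$ be the fraction of samples with $x_i\in I$.

Condition on the $i$-th symbols of all samples, and suppose $x_i^l\in I$ and $x_i^{l'}\notin I$. Exchanging the other coordinates of these two samples preserves the distribution. By monotonicity, the normalized weight of $l'$ after the exchange is at least that of $l$ before it. Hence $E[q'\mid\hat q]\le\hat q$.

Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(1)=0$ and $\psi''(x)=-1/(x(1-x)+1/N)$. It is concave and increasing, and $\psi(1)=O(\log N)$. Put $v=q(1-q)$, $s=v+1/N$ and $D=\hat q-q$. The binomial moments give $ED^2=v/N$ and $ED^4\le2s^2ED^2$, so $E|D|^3\le\sqrt2\,s\,ED^2$. By Jensen, Taylor and Cauchy–Schwarz,

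$$\psi(q)-E\psi(q')\ge\psi(q)-E\psi(\hat q)\ge E\frac{D^2}{2(s+|D|)}\ge\frac{ED^2}{5s}=\frac{v}{5(Nv+1)} .$$

This is at least $1/(25N)$ when $v\ge1/(4N)$. When $v<1/(4N)$, the next generation sends $q$ to $0$ or $1$ with probability at least $1/2$. So from any state, $q$ is absorbed in expected time $O(N\log N)$. Restarting gives a geometric tail on this time scale. Now take a union bound over the $n(m-1)$ choices of $(i,I)$. Once all are absorbed, $p$ is a point mass. □

## 3 The fitness function

From now on $X=\{0,1\}$, $p_i=\Pr\{x_i=1\}$ and $\theta_i=\log(p_i/(1-p_i))$. For a fitness function $\varphi$, the ideal map is

$$\theta_i'=\theta_i+G_i(\theta),\qquad G_i(\theta)=\log\frac{E[\varphi\mid x_i=1]}{E[\varphi\mid x_i=0]} . \tag{2}$$

The obstacle to error correction is that $G_i$ does not depend on $\theta_i$. The Jacobian of (2) has trace $n$, so no single step contracts all directions. The corresponding differential equation even preserves volume [4]. Discrete steps can lose volume at second order, as Cheung and Piliouras [2] observed for multiplicative weights in coordination games. We will direct this loss at the sampling errors.

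Let $k=2d+1$ be large and $n=k^2$. Divide the variables into $k$ blocks of size $k$. Let $S_b(x)$ be the number of ones in block $b$, and put

$$\zeta(y)=\arcsin(2y-1),\qquad z_b(x)=\zeta(S_b(x)/k).$$

The point $z(x)$ will be led along the edges of the cube $[0,1]^k$. A block is repaired only while it moves, so we need a path on which every coordinate moves often.

**Lemma 1** *Let $\omega_0=0,\omega_1,\dots,\omega_D$ be a self-avoiding path in $\{0,1\}^d$. There is a self-avoiding path $v_0=0,v_1,\dots,v_J$ in $\{0,1\}^k$ made of $D$ rounds of $k+1$ edges, such that every round flips every coordinate. For even $i$, round $i$ starts at $(\omega_i,0)$.*

**Proof** Write a vertex as $(\alpha,\beta)$, with $\alpha=(\alpha_1,\dots,\alpha_d)$ and $\beta=(\beta_0,\dots,\beta_d)$. In round $i=0,1,\dots$, first flip the bit of $\alpha$ in which $\omega_i$ and $\omega_{i+1}$ differ. Then flip $\beta_0,\alpha_1,\beta_1,\dots,\alpha_d,\beta_d$ in this order. Count the last vertex of a round as belonging to the next.

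An even round visits $(\omega_i,0)$ and $(\omega_{i+1},0)$. For each $l=1,\dots,d$ it then visits two vertices with $\beta=1^l0^{d+1-l}$. In these, $\alpha$ is $\omega_{i+1}$ with its first $l-1$ or $l$ bits complemented. An odd round visits the complements of the vertices so described.

Thus $\beta$ determines the parity of $i$ and a pair of positions within the round. The weight of $\omega_i$ has the parity of $i$, so the parity of $\alpha$ selects one position of the pair. We then recover $\omega_i$ or $\omega_{i+1}$, and hence $i$. □

Take $\omega$ to be a Gray code of all $2^d$ words, so that $J\ge2^{k/2}$. Let $b_j$ be the coordinate flipped between $v_{j-1}$ and $v_j$. Note that $b_j\ne b_{j+1}$. Progress along this edge is measured by $a_j(z)=z_{b_j}$ if the flip is from 0 to 1, and by $a_j(z)=1-z_{b_j}$ otherwise.

Next we round the corners. Fix a smooth unit-speed plane curve $\gamma$ with

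$$\gamma(s)=(s,0)\quad(s\le0.9),\qquad\gamma(s)=(1,s-\ell)\quad(s\ge\ell+0.1).$$

The two rays are joined by a convex arc in $[0.9,1]\times[0,0.1]$, so the constant $\ell$ is at most 1. Near the curve use normal coordinates $(s,\rho)$, where $\gamma(s)$ is the nearest point and $\rho$ is the signed distance to it. Fix a smooth $\chi\ge0$ with support in $(0.8,0.9)$ and integral 1, and let

$$W=s-\chi(s)\rho^2 .$$

The gradients of $s$ and $\rho$ are orthogonal, and $|\nabla\rho|=1$. So the gradient flow of $W$ satisfies

$$\dot s=(1-\chi'(s)\rho^2)|\nabla s|^2,\qquad\dot\rho=-2\chi(s)\rho . \tag{3}$$

Fix $r\in(0,0.01]$ so small that for $|\rho|<4r$ these coordinates are smooth, $1/2\le\dot s\le2$, and $|\nabla W|\ge1/2$. Along the flow $|\rho|$ never increases, and crossing the support of $\chi$ divides it by at least $e$.

Let $Q$ be the strip $\{2/3\le s\le\ell+1/3,\ |\rho|\le3r\}$. Define edge regions for $1\le j\le J$ and corner regions for $1\le j<J$ by

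$$A_j=\{z:\ 1/4\le a_j\le3/4,\ \ |z_b-(v_j)_b|\le3r\text{ for }b\ne b_j\},$$

$$B_j=\{z:\ (a_j,a_{j+1})\in Q,\ \ |z_b-(v_j)_b|\le3r\text{ for }b\ne b_j,b_{j+1}\}.$$

In $A_1$, replace the lower limit $1/4$ by $-1/4$. Call the union of all these regions the *tube*, and set

$$V=j\ell+a_j\ \text{ on }A_j,\qquad V=j\ell+W(a_j,a_{j+1})\ \text{ on }B_j .$$

This is consistent. The $A_j$ are pairwise disjoint. The cube vertex nearest to a point of $B_j$ is $v_j$, so $B_j$ meets only $A_j$ and $A_{j+1}$. On these overlaps $W=a_j$ and $W=\ell+a_{j+1}$, respectively.

Last come the ripples. Let $M$ be a large constant, to be fixed later, and let $L=\lceil10\sqrt k\rceil$. A *tooth* consists of $L$ increments of $+M/k$ followed by $L$ increments of $-M/k$. Let $\Lambda:\{0,\dots,k\}\to\mathbb R$ be zero except for $\lfloor\sqrt k/300\rfloor$ consecutive teeth inside the interval $\{S:0.4\le\zeta(S/k)\le0.6\}$. They fit, since this interval is longer than $0.08k$.

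**Definition 1** *If $z(x)$ lies in the tube, let*

$$f(x)=\exp\Big(MV(z(x))+\sum_b\Lambda(S_b(x))\Big).$$

*Elsewhere $f$ may take any positive values, for instance 1.*

On each region, $f$ is a constant multiple of a *local model* $\varphi$, which we define on all of $\{0,1\}^n$.

On $A_j$, $f$ depends only on the number $S$ of variables in block $b_j$ that equal $(v_j)_{b_j}$. Let $\Delta(S)=\log\varphi(S+1)-\log\varphi(S)$ be the increments of $\log f$, continued by $2M/k$ outside $A_j$. Since $\zeta'=2/\cos\zeta$, we have

$$M/k\le\Delta(S)\le4M/k. \tag{4}$$

Each tooth has a slow half, where $\Delta\le1.5M/k$, and a fast half, where $\Delta\ge3M/k$.

On $B_j$ the ripples vanish. There we take $\varphi=\exp(Mw(S_{b_j}/k,S_{b_{j+1}}/k))$, where $w$ is a smooth, compactly supported extension of $W(a_j,a_{j+1})$ from $Q$. Only four functions $w$ are needed, one for each pair of edge orientations.

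## 4 Analysis of the run

Throughout, $k$ is sufficiently large in terms of $M$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $M$, but not on $j$ or $N$. The positive constants $c_1$ and $C_1$ do not depend on $M$. Each local model depends on at most $2k$ variables, and flipping one of them changes $\log\varphi$ by $O(1/k)$. In particular, $\max\varphi/\min\varphi=O(1)$.

We ignore the halting test and show later that it is not met. Let $\bar\theta_b$ be the average of $\theta_i$ over block $b$, and put $\bar p_b=1/(1+e^{-\bar\theta_b})$ and $\bar z_b=\zeta(\bar p_b)$. The *spread* $\delta_b$ is the difference between the largest and smallest $\theta_i$ in block $b$. Initially $\bar z=0$ and all spreads vanish.

Divide the run into alternating stages, beginning with edge stage 1.

- *Edge stage $j$* has region $A_j$ and active block $b_j$. It ends when $a_j(\bar z)\ge0.7$.
- *Corner stage $j$* has region $B_j$ and active blocks $b_j,b_{j+1}$. It ends when $a_{j+1}(\bar z)\ge0.3$.

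The other blocks are *idle*. The function $G$ of (2) always refers to the local model of the current stage. Put $\nu=k^{-11/2}$.

**Definition 2** *A state is safe if all spreads are at most $k^{-9/4}$ and the current region contains the sup-norm ball of radius $r$ about $\bar z$. A generation is accurate if $\|\theta'-\theta-G(\theta)\|\le\nu$. It is regular if it is accurate and starts from a safe state.*

In a safe state $-1/4\le\bar z_b\le1.03$, so every $p_i$ lies in $[0.3,0.95]$.

**Lemma 2** *There is $c_2>0$ such that, for $N\ge n^6$, a generation starting from a safe state is accurate with probability at least $1-Ne^{-c_2k}$.*

**Proof** By Hoeffding's inequality for the block sums, all $N$ samples satisfy $\|z(x)-\bar z\|\le r$, except with probability $2Nke^{-\Omega(k)}$. In that case (1) is unchanged when $f$ is replaced by $\varphi$.

Scale $\varphi$ to have minimum 1, and apply Hoeffding's inequality, without conditioning, to the sample averages of $\varphi$ and each $\varphi x_i$. They are within a small constant times $\nu$ of their means, except with probability $2(n+1)e^{-\Omega(N\nu^2)}$. Here $N\nu^2\ge k$. The probabilities are bounded away from 0 and 1, so these two events together imply accuracy. □

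Identify $\bar\theta$ with the vector that is constant on each block. Write $g_b(\bar\theta)=G_i(\bar\theta)$ for any $i$ in block $b$, and put $\lambda_b=\partial g_b/\partial\bar\theta_b$. The next lemma shows that the spread of a block shrinks when its motion accelerates.

**Lemma 3** *In a regular generation, an active block satisfies*

$$\theta_i'=\theta_i+g_b(\bar\theta)+O(k^{-9/4})\quad\text{for all }i\text{ in block }b, \tag{5}$$

$$\delta_b'\le\Big(1-\frac{\lambda_b}{k-1}+O(k^{-9/4})\Big)\delta_b+2\nu . \tag{6}$$

*An idle block satisfies $|\bar\theta_b'-\bar\theta_b|\le\nu$ and $\delta_b'\le\delta_b+2\nu$.*

**Proof** For an idle variable $G_i=0$. For an active one, $G_i=\log Z^1-\log Z^0$, where

$$Z^a=\sum_{x:\,x_i=a}\varphi(x)\exp\Big(\sum_{l\ne i}\theta_lx_l\Big).$$

These sums define two probability measures on the remaining variables, whose ratio is $1+O(1/k)$. The first and second partial derivatives of $G_i$ are differences of means and of covariances of bits under the two measures. They are therefore $O(1/k)$. At most $2k$ variables matter, so $G_i$ and its first partial derivatives are $O(1)$-Lipschitz in the sup-norm. This gives (5).

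Let $i\ne l$ lie in block $b$. By symmetry, $G_l(\theta)$ is the value of $G_i$ after $\theta_l$ is replaced by $\theta_i$. By the mean value theorem,

$$G_i(\theta)-G_l(\theta)=-(\theta_i-\theta_l)\big(\partial_lG_i(\bar\theta)+O(k^{-9/4})\big).$$

Since $\partial_iG_i=0$, symmetry also gives $\lambda_b=(k-1)\partial_lG_i(\bar\theta)$. This proves (6). □

On a rippled edge a block alternately speeds up and slows down. The effects on the spread cancel to first order. The central estimate is that the remainder has the right sign and grows with $M$.

**Lemma 4** *Suppose edge stage $j$ starts with $0\le a_j(\bar z)\le0.31$, and let $b=b_j$. As long as its generations are regular, $a_j(\bar z)$ increases in steps of size $O(1/k)$, $\|p'-p\|\ge c_1M/k$, and $\lambda_b=O(k^{-1/2})$. The stage ends after at most $4k/M$ regular generations, and the sum of $\lambda_b$ over them is at least $c_1M-2$.*

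**Proof** Complementing the block negates both $\bar\theta_b$ and $g_b$ and preserves $\lambda_b$. So we may assume that $S$ counts ones. Then $g_b$ is the function

$$g(\vartheta)=\log\frac{E\varphi(S+1)}{E\varphi(S)},\qquad S\sim\mathrm{Bin}\Big(k-1,\frac1{1+e^{-\vartheta}}\Big),$$

evaluated at $\vartheta=\bar\theta_b$. By (4), $M/k\le g\le4M/k$. By (5), each generation raises every $\theta_i$ of the block by at least $M/(2k)$ and at most $O(1/k)$. The distance that $\vartheta$ must cover is less than $1.6$. This proves the claims about step sizes, and the duration $T$ is at most $4k/M$.

The derivative $g^{(q)}$ is the difference between the $q$-th cumulants of $S$ under the binomial law tilted by $\varphi(S+1)$ and by $\varphi(S)$. Both tilts are bounded, and their ratio is $1+O(1/k)$. Hence their $q$-th moments about the binomial mean are $O(k^{q/2})$ and differ by $O(k^{q/2-1})$. Expressing cumulants through moments gives

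$$g'=O(k^{-1/2}),\qquad g'''=O(k^{1/2}).$$

Let $\vartheta_0,\dots,\vartheta_T$ be the successive values, and put $u_t=g(\vartheta_t)$. By (5), $\vartheta_{t+1}-\vartheta_t=u_t(1+O(k^{-5/4}))$. The trapezoid rule for the integral of $g'$ over $[\vartheta_t,\vartheta_{t+1}]$ therefore gives

$$\frac{u_{t+1}}{u_t}-1=\frac{g'(\vartheta_t)+g'(\vartheta_{t+1})}2+O(k^{-3/2}).$$

Put $d_t=\log(u_{t+1}/u_t)=O(k^{-1/2})$. We have $e^x-1\ge x+x^2/3$ for $|x|\le1$, and $\sum_td_t=\log(u_T/u_0)\ge-\log4$. Summing and applying Cauchy–Schwarz,

$$\sum_{t<T}g'(\vartheta_t)\ge-\log4+\frac1{3T}\Big(\sum_{t<T}|d_t|\Big)^2-O(k^{-1/2}). \tag{7}$$

It remains to show that the speed $u_t$ oscillates. Since $E|\varphi(S)/E\varphi(S)-1|=O(k^{-1/2})$, we have $g=E\Delta(S)+O(k^{-3/2})$. The mean $ES$ crosses all the teeth in steps of size $O(1)$, so it comes within $O(1)$ of the middle of each half-tooth. At such a time, Chebyshev's inequality shows that $S$ falls outside that half with probability at most $(k/4)/(L/4)^2\le0.04$.

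So $u_t\le1.7M/k$ at some time in each slow half, and $u_t\ge2.8M/k$ at some time in each fast half. Each tooth thus contributes at least $\log(2.8/1.7)>0.49$ to $\sum|d_t|$, and $\sum|d_t|\ge\sqrt k/700$. Substituting this and $T\le4k/M$ in (7) finishes the proof. □

A corner may increase the spread, but its cost does not grow with $M$.

**Lemma 5** *Suppose corner stage $j$ starts with $a_j(\bar z)=0.7+O(1/k)$ and $|a_{j+1}(\bar z)|\le r$. As long as its generations are regular, the point $(a_j,a_{j+1})(\bar z)$ moves in steps of size $O(1/k)$, and the sup-norm ball of radius $r$ about it stays in $Q$. Moreover, $\|p'-p\|\ge c_1M/k$, and $|\lambda_b|\le C_1M/k$ for both active blocks. The stage ends after at most $2k/M$ regular generations, with $|a_j(\bar z)-1|\le r/2$.*

**Proof** Let $b$ be active, let $\Phi=e^{Mw}$, and let $\partial$ denote differentiation in the argument that belongs to $b$. The normalized block sums lie within $O(k^{-1/2})$ of $\bar p$ in mean absolute value, even if two bits are fixed. Taylor's formula gives

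$$g_b=\frac Mk\,\partial w(\bar p)+O(k^{-3/2}).$$

Fix two variables of block $b$. For $a=0,1,2$, let $F_a$ be the mean of $\varphi$ at $\bar\theta$, given that $a$ of the two equal 1. Differentiating (2),

$$\lambda_b=(k-1)\,\bar p_b(1-\bar p_b)\,\frac{F_0F_2-F_1^2}{(\bar p_bF_2+(1-\bar p_b)F_1)(\bar p_bF_1+(1-\bar p_b)F_0)} .$$

The denominator is $\Phi(\bar p)^2+O(k^{-1/2})$. The numerator is

$$F_0(F_2-2F_1+F_0)-(F_1-F_0)^2=k^{-2}\big(\Phi\,\partial^2\Phi-(\partial\Phi)^2\big)(\bar p)+O(k^{-5/2}).$$

Hence $\lambda_b=(M/k)\,\bar p_b(1-\bar p_b)\,\partial^2w(\bar p)+O(k^{-3/2})$, which gives the bound on $\lambda_b$.

We have $d\bar z_b/d\bar\theta_b=\sqrt{\bar p_b(1-\bar p_b)}=1/\zeta'(\bar p_b)$. By (5), the point $(a_j,a_{j+1})(\bar z)$ therefore moves by $(M/k)\nabla W+O(k^{-3/2})$ in each generation. Since $|\nabla W|\ge1/2$, the claims about step sizes follow, after decreasing $c_1$ if necessary.

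This motion is a perturbed Euler scheme for (3) with step $M/k$. The flow line from the starting point keeps $|\rho|\le r$. It reaches $s=\ell+0.31$ within time $1.3$, and it has $|\rho|\le r/e$ once $s\ge0.9$. By the discrete Gronwall inequality, the scheme stays within $O(k^{-1/2})$ of it. This gives the duration and the final offset, since $|\rho|=|a_j-1|$ on the outgoing ray.

Finally, throughout the stage the ball of radius $r$ lies within distance $(1+\sqrt2)r+o(1)<3r$ of $\gamma$. Its points have first coordinate above $2/3$ and second coordinate below $1/3$. So it lies in $Q$. □

Now fix $M\ge6$ with $c_1M\ge4+4C_1$.

**Lemma 6** *If $t<J$ and the first $t$ generations are accurate, then the states at times $0,\dots,t$ are safe.*

**Proof** The initial state is safe. By induction, assume that the states before time $t$ are safe, so that the first $t$ generations are regular. Since $t<J$, the path is not exhausted. A *move* of block $b$ is an edge stage with $b_j=b$ together with the adjacent corner stages. Moves of one block do not overlap, and the block is idle outside them.

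First we check the position, stage by stage. While Lemmas 4 and 5 apply, an edge stage and the following corner stage together last at most $k$ generations. By Lemma 1, any $3k^2$ consecutive generations then contain a complete move of every block.

A block becomes idle either at time 0 or at the end of a corner stage. At that moment it is within $r/2$ of its vertex coordinate. While idle it moves by $O(k^2\nu)=o(1)$, so it stays within $r$. Thus each stage starts as its lemma requires, and at time $t$ the ball of radius $r$ about $\bar z$ lies in the current region.

Next we bound the spreads. By Lemma 3,

$$\delta_b(\tau+1)\le e^{\xi_b(\tau)}\delta_b(\tau)+2\nu ,$$

where $\xi_b=0$ when $b$ is idle, and $\xi_b=-\lambda_b/(k-1)+O(k^{-9/4})$ when it is active. Over a complete move, $\sum\lambda_b\ge c_1M-2-4C_1\ge2$, and so

$$\sum\xi_b\le-\frac2{k-1}+O(k^{-5/4})\le-\frac1k .$$

Over any part of a move, $\sum|\xi_b|=O(k^{-1/2})\le1/2$. An interval of $l$ generations contains at least $\lfloor l/(3k^2)\rfloor$ complete moves of $b$ and at most two partial ones. Since $\delta_b(0)=0$,

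$$\delta_b(t)\le2\nu\sum_{l\ge0}\exp\Big(1-\frac{\lfloor l/(3k^2)\rfloor}k\Big)\le40k^3\nu=40k^{-5/2}<k^{-9/4}.$$

So the state at time $t$ is safe. □

The main result now follows.

**Theorem 1** *There is $c>0$ with the following property. Let $n$ be the square of a sufficiently large odd number, let $f$ be as in Definition 1, and let $n^6\le N\le2^{c\sqrt n}$. With probability at least $1-2^{-c\sqrt n}$, for all $t\le2^{c\sqrt n}$,*

$$0.3\le p_i(t)\le0.95\ \text{ for every }i,\qquad\|p(t+1)-p(t)\|\ge n^{-1/2}.$$

*On this event the m-GA does not halt within $2^{c\sqrt n}$ generations, for any $\epsilon\le n^{-1/2}$.*

**Proof** Let $c=\min\{c_2/4,1/8\}$, so that $2^{ck}+1<J$. By Lemma 6, the first inaccurate generation, if it occurs in this period, starts from a safe state. By Lemma 2, the probability that it occurs is at most $(2^{ck}+1)Ne^{-c_2k}\le2^{-ck}$. Otherwise all states in the period are safe, and Lemmas 4 and 5 give $\|p'-p\|\ge c_1M/k\ge1/k$. □

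Adding dummy variables extends the halting bound to all large $n$. For $N=n^6$ the bound is $2^{cN^{1/12}}$. No function has expected halting time above $n2^N$, since in each generation all samples agree on a given variable with probability at least $2^{1-N}$. The worst case at this sample size is therefore $2^{N^{\Theta(1)}}$.

The fitness values within any one sample of the run differ by a bounded factor, but $f$ has a doubly exponential range overall. By Proposition 1(b), a superpolynomial range is necessary for any function that defeats all polynomial sample sizes above $n^6$ at $\epsilon=n^{-1/2}$.

The theorem is also compatible with exponential convergence of the ideal algorithm. The point $1^n$ lies outside the tube, so we may give it $2^{n+1}$ times the largest other value of $f$. The ideal run then at least halves every $1-p_i$ in every generation, while Theorem 1 still holds.

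Finally, the Gray code can be replaced by a computation.

**Corollary 1** *Let a list of NOT, controlled-NOT and Toffoli gates on $q$ wires be applied cyclically, starting from zero. There is a function $f$ of $n=O(q^2)$ bits, with $\log f$ computable in time polynomial in $q$ and the length of the list, such that the following holds for $N=n^6$ and $\epsilon\le n^{-1/2}$ with probability at least $1-2^{-q}$. For each $l=1,\dots,2^q$ in turn, within $O(nl)$ generations, the wire values after $l$ gates appear in $q$ fixed probabilities of the m-GA, read as 1 if above $3/4$ and as 0 otherwise.*

**Proof** Take $d$ to be a large constant multiple of $q$. Split a word of $\{0,1\}^d$ into the wires, one spare bit, and a counter in reflected Gray code. Define $\omega$ by alternating two steps. The first applies the gate indicated by the counter, and flips the spare bit if that gate changes nothing. The second advances the counter.

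The counter and the parity of a word determine its index, so this path is self-avoiding. It is long enough for the proof of Theorem 1 to apply unchanged. Corner stage $j=2l(k+1)$ starts within $jk\le2^{ck}$ generations. At that time, rounding at $3/4$ yields $v_j=(\omega_{2l},0)$.

To evaluate $f(x)$, round $z(x)$ to a vertex and decode it as in Lemma 1. Gates are involutions, so for a vertex $v_j$ of the path this gives $j$, $b_j$ and $b_{j+1}$ in polynomial time. Use the formula for $A_j$ if $a_j<0.7$, that for $A_{j+1}$ if $a_{j+1}>0.3$, and that for $B_j$ otherwise. At $v_0$ and $v_J$ use the one adjacent edge. The regions overlap, so approximate comparisons suffice. Outside the tube any positive answer is allowed.

If $\gamma$ and $\chi$ are built from standard bump functions, quadrature and a grid search give $\log f$ to within $k^{-6}$ in polynomial time. This error changes $\theta'$ by $o(\nu)$, which Lemma 2 absorbs. □

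Every deterministic computation can be simulated reversibly in the same space [7]. So the m-GA with a polynomial sample can carry out any polynomial-space computation.

## 5 Conclusion

Selection alone and sampling alone each stop the m-GA in polynomial time, yet together they can keep it running for $2^{\Omega(\sqrt n)}$ generations. The drift time of a neutral variable therefore does not bound the lifetime of the algorithm, even up to polynomial factors.

Three problems are left open. First, we have not optimized the exponents, and the least sample size that permits a superpolynomial run is unknown. Second, Proposition 1(b) says nothing when $\epsilon$ is below the sampling noise. We do not know whether a function of bounded range can delay complete absorption superpolynomially. Third, our construction depends on proportional selection, and it would be interesting to know whether truncation selection admits a similar repair mechanism.
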